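# A filter algorithm for nonlinear semidefinite programming with second-order critical accumulation points under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez and Ramírez proved, under the Mangasarian–Fromovitz condition, that a bounded run of their filter method for nonlinear semidefinite programming fails in the restoration phase, stops at a KKT point, or has at least one KKT accumulation point. We keep their filter and change the subproblem, the inner loop and the restoration phase. For $C^2$ data and bounded runs in which restoration does not fail, we prove that a Lipschitzian error bound is enough for *every* accumulation point to satisfy the *second-order* necessary condition on the *whole* critical cone. This uses global solutions of nonconvex quadratic semidefinite subproblems. If the second derivatives are locally Lipschitz, a Hölder error bound with exponent above $1/3$ still excludes first-order descent along feasible arcs, and $1/3$ is sharp for the method. A version with convex subproblems has only KKT accumulation points, for $C^1$ data and a Lipschitzian error bound.

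**Mathematical subject classification:** 90C22, 90C30, 90C55.

**Key words:** nonlinear semidefinite programming, filter methods, second-order conditions, error bounds.

## 1 Introduction

The subject of this paper is the nonlinear semidefinite program (NLSDP)

$$\min_{x\in\mathbb R^n}\{f(x);\ h(x)=0,\ G(x)\preceq 0\}. \tag{P}$$

Here $h$ takes values in $\mathbb R^p$, and $G$ in the space $S^m$ of symmetric $m\times m$ matrices with inner product $A\cdot B=\operatorname{tr}(AB)$. Unless stated otherwise, $f$, $h$ and $G$ are of class $C^2$.

Filter methods, due to Fletcher and Leyffer [12], judge a trial point by its objective value and its infeasibility without combining the two in a penalty function. Gómez and Ramírez [15] carried the filter SQP method of Fletcher, Leyffer and Toint [13] over to (P). Their main result [15, Theorem 16] assumes bounded iterates, bounded model Hessians, globally solved subproblems and the Mangasarian–Fromovitz constraint qualification (MFCQ). It states that the restoration phase fails, or a Karush–Kuhn–Tucker (KKT) point is found, or some accumulation point is a KKT point.

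In nonlinear programming, Gonzaga, Karas and Vanti [16] and Karas, Oening and Ribeiro [18] gave filter methods all of whose accumulation points are first-order stationary. In the same setting an error bound is known to suffice for the first-order convergence of augmented Lagrangian methods; see [10] and its references.

For NLSDP, first-order theory beyond MFCQ has been developed through sequential optimality conditions and constant rank assumptions [1, 2, 28].

Second-order results for NLSDP are more limited. The interior point method of Arahata, Okuno and Takeda [5] reaches, under MFCQ and further assumptions, the *weak* second-order condition. This condition involves only a subspace of the critical cone, and strict complementarity is used to pass to the whole cone. Li, Yamakawa and Fukuda [20] and Yamakawa [27] study penalty methods and sequential second-order conditions. These imply the weak condition of Fukuda, Haeser and Mito [14] under MFCQ and a weak constant rank property. Already in nonlinear programming, second-order barrier and augmented Lagrangian methods can miss the condition on the whole cone [3, 17].

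Our aim is to obtain that full condition at every accumulation point, with MFCQ replaced by the weaker error bound property, also called metric subregularity. We do not assume nondegeneracy, strict complementarity, a rank condition or a bounded multiplier set. For bounded runs of a modified filter algorithm in which restoration does not fail, Theorem 12 gives the following.

- **(a)** With quadratic models, $C^2$ data and a Lipschitzian error bound, every accumulation point satisfies the second-order necessary condition, including the curvature term, on the whole critical cone.
- **(b)** With quadratic models, locally Lipschitz second derivatives and a Hölder error bound of exponent $\alpha>1/3$, no accumulation point admits a feasible arc of first-order descent.
- **(c)** With linearized constraints, $C^1$ data and a Lipschitzian error bound, every accumulation point is a KKT point. Here the subproblems can be taken convex.

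Statement (a) is the main result. We know of no published local method for (P) with this guarantee, even under MFCQ.

The subproblems in (a) and (b) are nonconvex and are solved globally. They have a quadratic objective and linear matrix inequality constraints, like those of [15] with an indefinite model Hessian, but they have $O(n^2)$ variables. Some hard computation is to be expected, because testing the conclusion of (a) includes testing copositivity, which is NP-hard [22].

Several ingredients come from earlier work. Quadratic models of the constraints appear in [4]. Cartis, Gould and Toint [8] use globally minimized Taylor models to compute approximate high-order minimizers of composite functions. Relaxing the constraints of the subproblem is classical [7], and the lifting in Lemma 4 is a variant of the one in [19]. The idea that a filter and a short restoration step force the objective values to converge comes from [16, 18].

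The new difficulty is that the full second-order condition is not preserved under limits (Example 14). A step of fixed length must therefore get past a filter that keeps growing. Two new arguments handle this. Lemma 10 shows that, along a sequence of scales, the filter is no more restrictive than a penalty function with a fixed parameter. Proposition 11 shows that a two-parameter inner loop exploits these scales without knowing them.

Section 2 collects the optimality conditions and two auxiliary lemmas. Section 3 describes the algorithm, and Section 4 proves its convergence. Section 5 gives examples, including the sharpness of the exponent $1/3$, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{Fr}$ for the Frobenius norm, $\lambda_1(A)$ for the largest eigenvalue of $A$, $A^\dagger$ for its Moore–Penrose inverse, and $t_+=\max\{t,0\}$. The feasible set of (P) is $\Omega$. Infeasibility is measured as in [15] by

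$$\theta(x)=\Theta(h(x),G(x)),\qquad \Theta(v,A)=\|v\|+\lambda_1(A)_+ .$$

By Weyl's inequality,

$$|\Theta(v,A)-\Theta(v',A')|\le\|v-v'\|+\|A-A'\|_{Fr}. \tag{1}$$

The Lagrangian is $L(x,\lambda,Y)=f(x)+\lambda^\top h(x)+Y\cdot G(x)$. For $\bar x\in\Omega$ put

$$\Lambda(\bar x)=\{(\lambda,Y):\ \nabla_xL(\bar x,\lambda,Y)=0,\ Y\succeq0,\ G(\bar x)Y=0\}.$$

The point $\bar x$ is a *KKT point* if $\Lambda(\bar x)\neq\emptyset$.

Let the columns of $E$ be an orthonormal basis of $\operatorname{Ker}G(\bar x)$. If the kernel is trivial, all terms containing $E$ are read as zero. The *critical cone* is

$$C(\bar x)=\{d:\ \nabla f(\bar x)^\top d\le0,\ Dh(\bar x)d=0,\ E^\top(DG(\bar x)d)E\preceq0\}.$$

We call $\bar x\in\Omega$ *second-order critical* if for every $d\in C(\bar x)$ there is $(\lambda,Y)\in\Lambda(\bar x)$ with

$$d^\top\nabla^2_{xx}L(\bar x,\lambda,Y)d-2\,Y\cdot\big[(DG(\bar x)d)\,G(\bar x)^\dagger\,(DG(\bar x)d)\big]\ge0. \tag{2}$$

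Taking $d=0$ shows that such a point is a KKT point. This is the standard second-order necessary condition for (P). See [6, Section 5.3] for its derivation under MFCQ, and [21] under metric subregularity.

An *error bound with exponent* $\alpha\in(0,1]$ holds at $\bar x\in\Omega$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,\Omega)\le\kappa\,\theta(x)^\alpha\quad\text{for all $x$ near }\bar x. \tag{3}$$

It is called Lipschitzian when $\alpha=1$.

**Remark 1.** MFCQ implies (3) with $\alpha=1$, by Robinson's stability theorem [23]. The converse is false, as one sees by repeating an equation. The exponent $1/2$ is also of interest. It holds for linear matrix inequalities of singularity degree one [25]. It also holds for complementarity constraints written as $a_i(x)\ge0$, $b_i(x)\ge 0$, $a_i(x)b_i(x)=0$, whenever the system $\min\{a_i(x),b_i(x)\}=0$ has a Lipschitzian error bound. Indeed, $|\min\{a,b\}|\le(-a)_++(-b)_++|ab|^{1/2}$.

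The next two lemmas are versions of the classical parabolic and duality arguments [6]. We prove them in the form needed later.

**Lemma 2.** *Let $A,H,W\in S^m$ with $A\preceq0$. Let the columns of $E$ be an orthonormal basis of $\operatorname{Ker}A$, and suppose that $E^\top HE\preceq0$. Then, as $\tau\downarrow0$,*

$$\lambda_1\big(A+\tau H+\tfrac12\tau^2W\big)_+\le\tfrac12\tau^2\lambda_1\big(E^\top(W-2HA^\dagger H)E\big)_++o(\tau^2).$$

**Proof.** Fix $\mu>\lambda_1(E^\top(W-2HA^\dagger H)E)_+$. It is enough to show that $T=A+\tau H+\frac12\tau^2(W-\mu I)$ is negative definite for small $\tau>0$. This is clear if $A\prec0$ or $A=0$.

Otherwise let the columns of $V$ be an orthonormal basis of the range of $A$. Then $V^\top TV\prec0$ for small $\tau$. Since $A^\dagger=V(V^\top AV)^{-1}V^\top$, the Schur complement of this block is

$$\tau E^\top HE+\tfrac12\tau^2\big(E^\top(W-2HA^\dagger H)E-\mu I\big)+O(\tau^3),$$

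which is negative definite for small $\tau>0$. $\square$

Given $\bar x\in\Omega$ and $d\in C(\bar x)$, put $A=G(\bar x)$ and $H=DG(\bar x)d$. For $w\in\mathbb R^n$ define, with all derivatives taken at $\bar x$,

$$\begin{aligned}
a(w)&=\nabla f^\top w+d^\top\nabla^2f\,d,\\
b(w)&=\|Dh\,w+D^2h(d,d)\|+\lambda_1\big(E^\top[DG\,w+D^2G(d,d)-2HA^\dagger H]E\big)_+ .
\end{aligned} \tag{4}$$

For $d=0$ these expressions involve first derivatives only.

**Lemma 3.** *Suppose that $K>0$ and $a(w)+Kb(w)\ge0$ for all $w$. Then (2) holds for some $(\lambda,Y)\in\Lambda(\bar x)$ with $\|\lambda\|\le K$ and $\operatorname{tr}Y\le K$. For $d=0$, the conclusion $\Lambda(\bar x)\ne\emptyset$ holds for $C^1$ data.*

**Proof.** Consider the compact convex set

$$\mathcal M=\{(\lambda,E\Phi E^\top):\ \|\lambda\|\le K,\ \Phi\succeq0,\ \operatorname{tr}\Phi\le K\}.$$

Let $Q(\lambda,Y)$ be the left-hand side of (2), with $Q=0$ if $d=0$. Since $K\lambda_1(S)_+=\max\{\Phi\cdot S:\Phi\succeq0,\ \operatorname{tr}\Phi\le K\}$, we have

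$$a(w)+Kb(w)=\max_{(\lambda,Y)\in\mathcal M}\big[\nabla_xL(\bar x,\lambda,Y)^\top w+Q(\lambda,Y)\big].$$

The bracket is affine in $w$ and affine in $(\lambda,Y)$, and $\mathcal M$ is compact. By the minimax theorem [24, Corollary 37.3.2], the infimum over $w$ and the supremum over $\mathcal M$ can be exchanged.

The infimum of the bracket over $w$ equals $Q(\lambda,Y)$ if $\nabla_xL=0$, and $-\infty$ otherwise. Hence the compact set $\{(\lambda,Y)\in\mathcal M:\nabla_xL=0\}$ is nonempty, and the maximum of $Q$ on it is nonnegative. This set is contained in $\Lambda(\bar x)$. $\square$

## 3 The relaxed Filter-SDP algorithm

The algorithm uses a model $\varphi(x,d)$ of $f(x+d)-f(x)$ and a model $\psi(x,d)$ of $\theta(x+d)$. With all functions evaluated at $x$, the *quadratic model* is

$$\varphi=\nabla f^\top d+\tfrac12d^\top\nabla^2f\,d,\qquad
\psi=\Theta\big(h+Dh\,d+\tfrac12D^2h(d,d),\ G+DG\,d+\tfrac12D^2G(d,d)\big).$$

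The *linearized model* is

$$\varphi=\nabla f^\top d+\tfrac12d^\top Bd,\qquad \psi=\Theta(h+Dh\,d,\ G+DG\,d).$$

The symmetric matrix $B$ may change between subproblems, within a fixed bounded set. For either model, the error of a trial step is the computable number

$$\operatorname{err}(x,d)=|f(x+d)-f(x)-\varphi(x,d)|+|\theta(x+d)-\psi(x,d)|.$$

For a radius $\rho>0$ and a tolerance $\eta>0$, the subproblem is

$$QP(x,\rho,\eta)\qquad\min_d\{\varphi(x,d);\ \psi(x,d)\le\eta,\ \|d\|\le\rho\}.$$

Its value is denoted by $\operatorname{val}(x,\rho,\eta)$, and equals $+\infty$ if it is infeasible. A *step for* $(x,\rho,\eta)$ is a vector $d$ with

$$\|d\|\le\rho,\qquad\psi(x,d)\le2\eta,\qquad\varphi(x,d)\le\operatorname{val}(x,\rho,\eta)+\eta. \tag{5}$$

The subproblem solver must return a step whenever $QP(x,\rho,\eta)$ is feasible. Otherwise it may return a step or nothing.

For the linearized model with $B\succeq0$, the subproblem can be written as a linear semidefinite program. For the quadratic model, a step is obtained from one problem with a quadratic objective and linear matrix inequalities, as follows.

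Let $\hat\varphi(d,Z)$ and $\hat\psi(d,Z)$ result from $\varphi$ and $\psi$ by replacing each product $d_id_j$ with the entry $Z_{ij}$ of a new variable $Z\in S^n$. Put

$$N=\tfrac12\Big[\|\nabla^2f(x)\|_{Fr}+\Big(\sum_i\|\nabla^2h_i(x)\|_{Fr}^2\Big)^{1/2}+\Big(\sum_{i,j}\|\partial^2_{ij}G(x)\|_{Fr}^2\Big)^{1/2}\Big],$$

and let $R=\|\nabla f(x)\|\rho+N\rho^2$ and $\nu=1+2RN/\eta$. Consider

$$\min_{d,Z}\Big\{\hat\varphi(d,Z)+\nu(\operatorname{tr}Z-\|d\|^2);\ \ \hat\psi(d,Z)\le\eta,\ \ \begin{pmatrix}1&d^\top\\ d&Z\end{pmatrix}\succeq0,\ \ \operatorname{tr}Z\le\rho^2\Big\}. \tag{6}$$

The feasible set is compact. Since $\hat\psi$ is $\Theta$ composed with an affine map, the first constraint becomes a system of linear matrix inequalities after adding two scalar variables.

**Lemma 4.** *If $QP(x,\rho,\eta)$ is feasible for the quadratic model, then (6) is feasible, and the $d$-component of any global solution of (6) is a step.*

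**Proof.** Let $(d,Z)$ be feasible for (6) and put $W=Z-dd^\top\succeq0$. Then $\|d\|^2\le\operatorname{tr}Z\le\rho^2$ and $|\hat\varphi(d,Z)|\le R$. From (1), the Cauchy–Schwarz inequality and $\|W\|_{Fr}\le\operatorname{tr}W$ we get

$$|\hat\varphi(d,Z)-\varphi(x,d)|\le N\operatorname{tr}W,\qquad|\hat\psi(d,Z)-\psi(x,d)|\le N\operatorname{tr}W. \tag{7}$$

If $d_0$ solves $QP(x,\rho,\eta)$, then $(d_0,d_0d_0^\top)$ is feasible for (6). A global solution of (6) therefore satisfies

$$\hat\varphi(d,Z)+\nu\operatorname{tr}W\le\operatorname{val}(x,\rho,\eta)\le R.$$

Thus $\nu\operatorname{tr}W\le2R$, so $N\operatorname{tr}W\le\eta$. Now (5) follows from (7). $\square$

The solver may thus solve (6) and return $d$ if $\psi(x,d)\le2\eta$.

The filter is that of [13, 15]. Fix $0<\gamma<\beta<1$, $\sigma\in(0,1)$ and $u>0$. A point $x$ is *acceptable* to a pair $(\theta',f')$ if

$$\theta(x)\le\beta\theta'\qquad\text{or}\qquad f(x)+\gamma\theta(x)\le f'. \tag{8}$$

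It is acceptable to a finite set $\mathcal F$ of pairs if it is acceptable to each of them. Dominated pairs can be discarded without changing this notion. We write $f_k=f(x_k)$ and $\theta_k=\theta(x_k)$.

**Relaxed Filter-SDP Algorithm**

**Step 0.** Set $k=1$ and $\mathcal F=\{(u,-\infty)\}$. Choose $x_1$ with $\theta_1\le\beta u$.

**Step 1.** Set $\rho=\eta=1$.

**Step 2.** If $\min\{\rho,\eta\}<1/k$, or if the solver returns no step for $(x_k,\rho,\eta)$, go to Step 5. Otherwise let $d$ be the step and put $\Delta=-\varphi(x_k,d)$.

**Step 3.** If $\Delta\ge\eta$, $f(x_k+d)\le f_k-\sigma\Delta$, and $x_k+d$ is acceptable to $\mathcal F\cup\{(\theta_k,f_k)\}$, set $x_{k+1}=x_k+d$ and go to Step 6.

**Step 4.** If $\operatorname{err}(x_k,d)>\eta$, halve $\rho$. Otherwise halve $\eta$. Go to Step 2.

**Step 5.** If $\theta_k=0$, set $x_{k+1}=x_k$. Otherwise add $(\theta_k,f_k)$ to $\mathcal F$ and compute $x_{k+1}$ by the restoration phase.

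**Step 6.** Increase $k$ by one and go to Step 1.

**Restoration phase.** Start from $y=x_k$.

**R1.** If $y$ is acceptable to $\mathcal F$, return $x_{k+1}=y$.

**R2.** For $\rho=\theta(y),2\theta(y),4\theta(y),\dots$ with $\rho\le1$, ask for a step $d$ for $(y,\rho,\theta(y)/8)$. As soon as $\theta(y+d)\le\theta(y)/2$, replace $y$ by $y+d$ and go to R1.

**R3.** If no radius succeeds, use any procedure to find a point $x_{k+1}$ acceptable to $\mathcal F$. If none is found, stop: *restoration fails*.

Iteration $k$ is of *$f$-type* if Step 3 succeeds. It is of *$\theta$-type* if $(\theta_k,f_k)$ enters the filter. We denote by $J$ the set of $\theta$-type iterations.

**Remark 5.** The inner loop, Steps 2–4, solves at most $2\log_2k+1$ subproblems. The loop R1–R2 is also finite, because each successful pass at least halves $\theta(y)$ and all pairs in $\mathcal F$ have a positive first component. Step R3 plays the role of the unspecified restoration routine of [15]. The algorithm does not stop at KKT points, since these need not be second-order critical.

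The following properties are immediate from the construction.

- **(A1)** For every $k$, $\theta_k\le\beta u$, and $x_{k+1}$ is acceptable to $(\theta_k,f_k)$.
- **(A2)** If $f_{k+1}>f_k$, then $k\in J$.
- **(A3)** If $j\in J$, then $\theta_j>0$ and every $x_l$ with $l>j$ is acceptable to $(\theta_j,f_j)$. In particular, $f_l>f_j$ implies $\theta_l\le\beta\theta_j$.

The next fact is standard [13], [15, Lemma 9].

**Lemma 6.** *If $\{f_k\}$ is bounded below, then for each $t>0$ only finitely many $j\in J$ have $\theta_j>t$.*

**Proof.** Let $s>0$, and let $j<l$ be elements of $J$ with $\theta_j,\theta_l\in(\beta s,s]$. Then $\theta_l>\beta\theta_j$, so (A3) gives $f_l\le f_j-\gamma\beta s$. Hence only finitely many $j\in J$ have $\theta_j\in(\beta s,s]$. Finitely many such intervals cover $(t,u]$. $\square$

## 4 Convergence results

We work with the following hypotheses, denoted by (H).

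1. **(H1)** The iterates $x_k$ and the points $y$ of the restoration phase lie in a compact set $X$.
2. **(H2)** For some $\alpha\in(0,1]$, the error bound (3) holds at every point of $X\cap\Omega$.

Hypothesis (H1) is automatic when $\{x:\theta(x)\le u\}$ is bounded. For $r\in[0,1]$ let

$$e(r)=\sup\{\operatorname{err}(x,d):\ x\in X,\ \|d\|\le r\}.$$

For the linearized model the supremum also runs over the admissible matrices $B$. The function $e$ is nondecreasing. By Taylor's theorem, (1) and uniform continuity on compact sets, as $r\downarrow0$,

$$e(r)=\begin{cases}o(r)&\text{linearized model, $C^1$ data,}\\ o(r^2)&\text{quadratic model, $C^2$ data,}\\ O(r^3)&\text{quadratic model, locally Lipschitz second derivatives.}\end{cases} \tag{9}$$

The error bound is used only in the first lemma, which limits the increase of $f$ during restoration.

**Lemma 7.** *Assume (H) and $e(r)=o(r^{1/\alpha})$. There are $t_0,c>0$ such that R3 is not reached in any iteration $j\in J$ with $\theta_j\le t_0$. Moreover, if restoration never fails,*

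$$f_{j+1}\le f_j+c\,\theta_j^\alpha\qquad\text{for all }j\in J. \tag{10}$$

**Proof.** Cover $X\cap\Omega$ by finitely many open sets on which (3) holds. On the rest of $X$, the function $\theta$ is bounded away from zero. So there are $\kappa\ge1$ and $t_0\in(0,1]$ with $\operatorname{dist}(y,\Omega)\le\kappa\theta(y)^\alpha$ for all $y\in X$ with $\theta(y)\le t_0$. Reducing $t_0$, we may also assume that

$$2\kappa t^\alpha\le1\quad\text{and}\quad e(2\kappa t^\alpha)\le t/8\qquad\text{for }0<t\le t_0 .$$

Suppose R2 is entered at $y$ with $t=\theta(y)\le t_0$. Then $t>0$, since feasible points are acceptable. As $t\le\kappa t^\alpha$, one of the radii listed in R2 lies in $[\kappa t^\alpha,2\kappa t^\alpha)$. Call it $\rho$.

Let $z$ be a point of $\Omega$ nearest to $y$. Then $\|z-y\|\le\rho$ and $\psi(y,z-y)\le e(\rho)\le t/8$. Thus $QP(y,\rho,t/8)$ is feasible, and by (5) the returned step satisfies

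$$\theta(y+d)\le t/4+e(\rho)<t/2.$$

Hence R2 succeeds at this radius or an earlier one, and it moves $y$ by at most $2\kappa\theta(y)^\alpha$.

If $\theta_j\le t_0$, this applies to every pass of the restoration phase. So R3 is not reached, and

$$\|x_{j+1}-x_j\|\le\frac{2\kappa}{1-2^{-\alpha}}\,\theta_j^\alpha .$$

Since $f$ is Lipschitz on $X$, this gives (10) for such $j$. For $\theta_j>t_0$, inequality (10) holds once $c\ge(\max_Xf-\min_Xf)/t_0^\alpha$. $\square$

In Lemmas 8–10 and Proposition 11 we assume only that the run is infinite, that (H1) holds, and that (10) holds for some $c>0$ and $\alpha\in(0,1]$. We put

$$c_1=\frac{c}{1-\beta^\alpha}.$$

**Lemma 8.** *Let $j<l$, and suppose that $f_i>f_j$ for $j<i\le l$. Then $j\in J$ and $f_l\le f_j+c_1\theta_j^\alpha$.*

**Proof.** By (A2), $j\in J$. We use induction on $l-j$. Let $i$ be the last index in $\{j+1,\dots,l\}$ at which the objective value is smallest. By (10),

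$$f_i\le f_{j+1}\le f_j+c\theta_j^\alpha .$$

If $i=l$, which includes the case $l=j+1$, we are done. Otherwise the induction hypothesis applies to $i<l$ and gives $f_l\le f_i+c_1\theta_i^\alpha$. Since $f_i>f_j$, (A3) gives $\theta_i\le\beta\theta_j$. Therefore

$$f_l\le f_j+(c+c_1\beta^\alpha)\theta_j^\alpha=f_j+c_1\theta_j^\alpha .\qquad\square$$

**Lemma 9.** *The sequence $\{f_k\}$ converges to some $f_*$, and $\theta_k\to0$.*

**Proof.** Put $\varepsilon_k=c_1\sup\{\theta_j^\alpha:j\in J,\ j\ge k\}$, with $\sup\emptyset=0$. By Lemma 6, $\varepsilon_k\to0$.

Let $l>k$ and $f_l>f_k$. Let $j$ be the last index in $\{k,\dots,l-1\}$ with $f_j\le f_k$. Lemma 8 gives $j\in J$ and

$$f_l\le f_j+c_1\theta_j^\alpha\le f_k+\varepsilon_k.$$

Hence $\limsup_lf_l\le f_k+\varepsilon_k$ for all $k$, and the bounded sequence $\{f_k\}$ converges.

By (A1), $\theta_{k+1}\le\max\{\beta\theta_k,(f_k-f_{k+1})/\gamma\}$. Thus $\limsup\theta_k\le\beta\limsup\theta_k<\infty$, and $\theta_k\to0$. $\square$

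The next lemma is the key property of the filter. It concerns all pairs that are ever entered, at once.

**Lemma 10.** *There is a sequence $t_i\in(0,1]$ with $t_i\to0$ such that every point $z$ satisfying*

$$\theta(z)\le t_i,\qquad f(z)\le f_*-(c_1+1)t_i^\alpha \tag{11}$$

*is acceptable to $(u,-\infty)$ and to $(\theta_j,f_j)$ for every $j\in J$.*

**Proof.** Let $0<t\le\min\{1,\beta u\}$, and let $z$ satisfy (11) with $t$ in place of $t_i$. Then $z$ is acceptable to $(u,-\infty)$. Since $\gamma t\le t^\alpha$, we also have $f(z)+\gamma\theta(z)\le f_*-c_1t^\alpha$. So $z$ is acceptable to every pair with $f_j\ge f_*-c_1t^\alpha$. It remains to find arbitrarily small $t>0$ such that

$$t\le\beta\theta_j\qquad\text{for all }j\in J\text{ with }f_j<f_*-c_1t^\alpha. \tag{12}$$

If $f_k<f_*$ for only finitely many $k$, every small $t$ satisfies (12).

Suppose instead that $f_k<f_*$ infinitely often. For any $k_0$, the infimum of $f_k$ over $k\ge k_0$ is then less than $f_*$. It is therefore attained, and at only finitely many indices. Let $l$ be the last of them, so that $f_k>f_l$ for all $k>l$. Applying Lemma 8 to $l<k$ and letting $k\to\infty$ gives

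$$0<f_*-f_l\le c_1\theta_l^\alpha .$$

Define $t$ by $c_1t^\alpha=f_*-f_l$. Then $0<t\le\theta_l$, and $t\to0$ as $k_0\to\infty$.

Let $j\in J$ satisfy $f_j<f_*-c_1t^\alpha=f_l$. The choice of $l$ forces $j<l$. By (A3), $\theta_l\le\beta\theta_j$, and (12) follows. $\square$

We now show that the inner loop detects any substantial decrease available at one of these scales.

**Proposition 11.** *Let $K=3+\max\{c_1+3,\ 1/(1-\sigma)\}$, and let $\bar x$ be any accumulation point of $\{x_k\}$. For every $i$ and every $z$ with*

$$\|z-\bar x\|\le\tfrac14,\qquad\theta(z)+e(4\|z-\bar x\|)\le t_i/6, \tag{13}$$

*we have $f(z)>f(\bar x)-Kt_i^\alpha$.*

**Proof.** By Lemma 9, $f(\bar x)=f_*$. Write $t=t_i$ and $r=\|z-\bar x\|$, and recall that $t\le t^\alpha$. Suppose that $f(z)\le f_*-Kt^\alpha$. Then $r>0$. Let $\rho_*$ and $\eta_*$ be the powers of $1/2$ with

$$2r\le\rho_*<4r,\qquad t/6<\eta_*\le t/3 .$$

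Both are less than $1$. There are infinitely many $k$ with

$$\|x_k-\bar x\|\le r,\qquad|f_k-f_*|\le t^\alpha,\qquad1/k\le\min\{\rho_*,\eta_*\}.$$

Fix such a $k$ and put $d_*=z-x_k$. Then $\|d_*\|\le2r\le\rho_*$, and (13) gives

$$\psi(x_k,d_*)\le\theta(z)+e(2r)<\eta_*,\qquad\varphi(x_k,d_*)\le f(z)-f_k+e(2r)\le-(K-2)t^\alpha .$$

Let $\mathcal R=\{(\rho,\eta):\rho\ge\rho_*,\ \eta\ge\eta_*\}$. For $(\rho,\eta)\in\mathcal R$, the vector $d_*$ is feasible for $QP(x_k,\rho,\eta)$. So Step 2 does not exit to Step 5 at such a pair, and by (5) its step satisfies

$$\Delta+\eta\ge(K-2)t^\alpha. \tag{14}$$

The inner loop starts in $\mathcal R$, and we claim that it never leaves $\mathcal R$. As $\rho$ and $\eta$ are powers of $1/2$, it could leave only by halving $\rho=\rho_*$ or by halving $\eta=\eta_*$.

1) If $\rho=\rho_*$, then $\operatorname{err}(x_k,d)\le e(4r)\le t/6<\eta$. So Step 4 does not halve $\rho$.

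2) Step 4 can halve $\eta=\eta_*$ only if $\operatorname{err}(x_k,d)\le\eta_*$. We show that Step 3 then succeeds, so that Step 4 is not reached. By (14) and (5),

$$\Delta\ge(K-3)t^\alpha\ge\eta_*,\qquad\theta(x_k+d)\le3\eta_*\le t,\qquad f(x_k+d)\le f_k-\Delta+t^\alpha .$$

Since $(1-\sigma)(K-3)\ge1$, we obtain $f(x_k+d)\le f_k-\sigma\Delta$. Since $K\ge c_1+6$, we also obtain

$$f(x_k+d)+\gamma\theta(x_k+d)\le f_k-(K-5)t^\alpha\le f_k$$

and

$$f(x_k+d)\le f_*-(K-5)t^\alpha\le f_*-(c_1+1)t^\alpha .$$

The first of these inequalities makes $x_k+d$ acceptable to $(\theta_k,f_k)$. The second, with Lemma 10, makes it acceptable to $\mathcal F$. This proves the claim.

The inner loop is finite, so it ends with a success in Step 3 at some pair in $\mathcal R$. At that pair $\Delta\ge\eta$, and (14) gives $2\Delta\ge(K-2)t^\alpha$. Hence

$$f_k-f_{k+1}\ge\tfrac12\sigma(K-2)t^\alpha$$

for infinitely many $k$. This contradicts Lemma 9. $\square$

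We are ready for the main result.

**Theorem 12.** *Assume (H) and one of the following settings:*

- *(a) the data are $C^2$, the quadratic model is used, and $\alpha=1$;*
- *(b) the data have locally Lipschitz second derivatives, the quadratic model is used, and $\alpha>1/3$;*
- *(c) the data are $C^1$, the linearized model is used, and $\alpha=1$.*

*Then either restoration fails, or the algorithm generates an infinite sequence. In the latter case R3 is used only finitely often, $\{f(x_k)\}$ converges, and $\theta(x_k)\to0$. Moreover, every accumulation point $\bar x$ has the following property in the respective setting.*

- *(a) The point $\bar x$ is second-order critical. The multipliers in (2) can be taken in a bounded set that depends neither on $\bar x$ nor on $d$.*
- *(b) There are $C>0$ and positive radii $r_i\to0$ such that*

$$f(z)\ge f(\bar x)-Cr_i^{3\alpha}\qquad\text{for all }z\in\Omega\text{ with }\|z-\bar x\|\le r_i. \tag{15}$$

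  *In particular, $\nabla f(\bar x)^\top d\ge0$ whenever $\operatorname{dist}(\bar x+\tau d,\Omega)=o(\tau)$ as $\tau\downarrow0$.*
- *(c) The point $\bar x$ is a KKT point.*

**Proof.** Suppose that restoration never fails. By Remark 5 the sequence is infinite. In each setting, (9) gives $e(r)=o(r^{1/\alpha})$, so Lemma 7 applies. By Lemmas 6 and 7, R3 is used finitely often. Lemma 9 gives the convergence of $\{f_k\}$ and $\theta_k\to0$. Thus every accumulation point $\bar x$ is feasible, and Proposition 11 holds at $\bar x$.

(a) Fix $d\in C(\bar x)$ and $w\in\mathbb R^n$, and let $a(w)$, $b(w)$ be given by (4). Put

$$z(\tau)=\bar x+\tau d+\tfrac12\tau^2w.$$

By (9), $e(4\|z(\tau)-\bar x\|)=o(\tau^2)$. We expand $f$, $h$ and $G$ along this curve. Using $d\in C(\bar x)$, inequality (1), and Lemma 2 with $W=DG(\bar x)w+D^2G(\bar x)(d,d)$, we obtain as $\tau\downarrow0$

$$\begin{aligned}
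f(z(\tau))-f(\bar x)&\le\tfrac12\tau^2a(w)+o(\tau^2),\\
\theta(z(\tau))+e(4\|z(\tau)-\bar x\|)&\le\tfrac12\tau^2b(w)+o(\tau^2).
\end{aligned} \tag{16}$$

Fix $\varepsilon>0$ and define $\tau_i>0$ by $\frac12\tau_i^2(b(w)+\varepsilon)=t_i/6$. Then $\tau_i\to0$, and by (16) the point $z(\tau_i)$ satisfies (13) for large $i$. Proposition 11 yields

$$\tfrac12\tau_i^2a(w)+o(\tau_i^2)>-Kt_i=-3K\tau_i^2(b(w)+\varepsilon).$$

Divide by $\frac12\tau_i^2$, let $i\to\infty$, and then let $\varepsilon\downarrow0$. This gives $a(w)+6Kb(w)\ge0$. Since $w$ is arbitrary, Lemma 3 provides $(\lambda,Y)\in\Lambda(\bar x)$ satisfying (2), with $\|\lambda\|\le6K$ and $\operatorname{tr}Y\le6K$.

(b) Choose $M>0$ with $e(r)\le Mr^3$ on $[0,1]$, and put $r_i=(t_i/(384M))^{1/3}$. After discarding finitely many indices, $r_i\le1/4$. Since $e(4r_i)\le t_i/6$, every $z\in\Omega$ with $\|z-\bar x\|\le r_i$ satisfies (13). Proposition 11 gives (15) with $C=K(384M)^\alpha$.

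Now let $\operatorname{dist}(\bar x+\tau d,\Omega)=o(\tau)$, and put $\tau_i=r_i/(1+\|d\|)$. There are feasible points $z_i=\bar x+\tau_id+o(\tau_i)$, and $\|z_i-\bar x\|\le r_i$ for large $i$. By (15),

$$\tau_i\nabla f(\bar x)^\top d+o(\tau_i)\ge-Cr_i^{3\alpha}.$$

The right-hand side is $o(\tau_i)$ because $3\alpha>1$. Hence $\nabla f(\bar x)^\top d\ge0$.

(c) Take $d=0$ in the argument for (a), so that $z(\tau)=\bar x+\frac12\tau^2w$. The expansions in (16) then need only $C^1$ data, and $e(4\|z(\tau)-\bar x\|)=e(2\tau^2\|w\|)=o(\tau^2)$ by (9). As before, $a(w)+6Kb(w)\ge0$ for all $w$. Lemma 3 gives $\Lambda(\bar x)\ne\emptyset$. $\square$

**Remark 13.** (i) By Remark 1, parts (a) and (c) apply whenever MFCQ holds on $X\cap\Omega$, which is the assumption of [15].

(ii) Hypothesis (H2) enters only through (10). So the proof also gives an alternative that needs no constraint qualification. For $C^2$ data, the quadratic model and any infinite run satisfying (H1), either the observable ratios $(f_{j+1}-f_j)/\theta_j$, $j\in J$, are unbounded above, or every accumulation point is second-order critical.

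(iii) If $h$ and $G$ are real analytic, then in (b) the inequality $\nabla f(\bar x)^\top d\ge0$ holds on the whole Bouligand tangent cone, that is, $\bar x$ is B-stationary. Indeed, for a Bouligand tangent vector $d$, the point $(0,d)$ lies in the closure of the semianalytic set $\{(\tau,v):\tau>0,\ \bar x+\tau v\in\Omega\}$. By the curve selection lemma [26], it is the endpoint of a continuous curve in that set. The first component of the curve takes all small positive values, so $\operatorname{dist}(\bar x+\tau d,\Omega)=o(\tau)$.

## 5 Examples

The first example shows what part (a) adds to first-order and weak second-order results. In this section we write $x=(\xi,\zeta)\in\mathbb R^2$.

**Example 14.** Minimize $\xi\zeta-\zeta^2$ subject to $\operatorname{diag}(-\xi,-\zeta)\preceq0$. MFCQ holds everywhere.

The origin is a KKT point with the single multiplier $Y=0$, so the algorithm of [15] stops if it arrives there. The weak second-order condition also holds, because its subspace is $\{0\}$. Moreover, the origin is the limit of the local minimizers $(\xi,0)$, $\xi>0$. Hence no necessary optimality condition that is preserved under limits can exclude it.

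However, (2) fails at the origin for the critical direction $d=(0,1)$. By Theorem 12(a), no infinite run with the quadratic model that satisfies (H1) accumulates there.

The second example concerns the exponents.

**Example 15.** For $s\in\{2,3\}$, minimize $-\xi$ subject to the scalar constraint

$$G(x)=|\xi|^s-|\zeta|^3\le0 .$$

The data have locally Lipschitz second derivatives. The error bound holds with $\alpha=1/s$, since

$$\operatorname{dist}(x,\Omega)\le\big(|\xi|-|\zeta|^{3/s}\big)_+\le\theta(x)^{1/s}.$$

On the axis $\zeta=0$, the quadratic model does not depend on the second component of $d$. Setting this component to zero preserves (5). Let the solver always do so, let R3 return the origin, and start on the axis.

Then restoration never fails, and the run stays on a bounded segment of the axis, where $\theta(x)=|\xi|^s$. Restoration does not increase $\theta$, so $f_{j+1}-f_j\le2\theta_j^{1/s}$ for $j\in J$. This is (10), and Lemma 9 shows that $x_k\to0$.

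The points $(\tau^{3/s},\tau)$, $\tau>0$, are feasible and have objective value $-\tau^{3/s}$. This has the following consequences.

- For $s=3$, the direction $(1,1)$ is a feasible descent direction at the limit. So the stationarity conclusion of (b) fails for $\alpha=1/3$.
- For $s=2$, the ball of radius $r\le1$ around the limit contains a feasible point with value $-(r/2)^{3/2}$. So the exponent $3\alpha$ in (15) cannot be increased for $\alpha=1/2$. Also $DG(0)=0$, so the limit is not a KKT point, and (a) does not extend to $\alpha=1/2$.

## 6 Conclusions

For a modified algorithm with the same filter, the convergence theorem of [15] has been strengthened in three respects. MFCQ is replaced by an error bound, the conclusion covers every accumulation point, and the KKT conditions are replaced by the second-order necessary condition on the whole critical cone. As in [15], boundedness is assumed and failure of the restoration phase remains a possible outcome.

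The second-order result relies on globally solved nonconvex subproblems, while the first-order result needs only convex ones. The analysis is asymptotic. Local convergence rates and numerical performance have not been studied here.
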